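# Cycle rank governs the time scales and the cost of multi-agent learning on a network

Claude

*Autonomous unpublished manuscript*

**Abstract**

Independent learners can be made to converge by placing them on separate time scales. The standard analysis spends one scale per agent, which is prohibitive in a large system such as a wind farm. We determine exactly what the interaction graph allows. Let $d$ be one plus its cycle rank, which for an undirected graph is its treedepth. Suppose that each agent's update contracts by a factor $1-1/\kappa$, in a suitable norm, once any group of other agents has responded to it. We show that an assignment of time scales guarantees convergence if and only if every strongly connected set of agents has a unique slowest member, so that exactly $d$ scales are needed. Our main result is that no other method avoids this nesting. On every directed graph, with Lipschitz constants polynomial in $\kappa$, the worst-case number of evaluations needed to find the equilibrium is $\kappa^{d+o(1)}$. Independent learners attain this bound, and centralized randomized algorithms cannot improve on it. The hard instances embed in cooperative transition-independent problems, where Q-iteration with discount factor $\beta$ needs $(1-\beta)^{-d+o(1)}$ steps under the best learning rates.

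## 1 Introduction

In cooperative multi-agent reinforcement learning (MARL), the simplest design lets each agent run its own single-agent algorithm. Wind farm control is a natural example: each turbine adjusts its yaw, and its wake changes the production of the turbines behind it. The difficulty is that every learner faces an environment that the other learners keep modifying.

A classical remedy is to separate the learning rates, so that each agent sees slower agents as frozen and faster agents as settled. The method goes back to Borkar [4]. Leslie and Collins brought it to games [12, 13], Deb and Bhatnagar proved stability for any number of scales [6], and Nekoei et al. tested it in deep MARL [14]. Bizon Monroc, Bušić, Dubuc and Zhu [2] applied it to Q-learning with local states. They observed that a sparse interaction graph lets some agents share a scale, and gave sufficient conditions that reduce 16 scales to 9 on a simulated farm.

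Their work raises two questions. How many time scales does a given graph require? And does the resulting slowdown come from the method, or from the problem itself? Lower bounds are known for a single contraction [16] and for bilevel optimization [11], but we know of none that identifies the role of the graph.

Both questions are answered by the cycle rank. Eggan introduced this parameter to measure the nesting of stars in regular expressions [7, 10]. An algebraic relative of our lower bound is Reutenauer's theorem that inverting a generic noncommutative $n\times n$ matrix takes $n$ nested inversions [17].

**Contributions of the paper**

- We **characterize the valid assignments of time scales** on every directed graph. The least number of scales is $d$, the cycle rank plus one.
- We prove that **$d$ is the exact exponent of the cost of finding the equilibrium**, for every graph and over all algorithms. The lower bound holds even when the problem is stable under every ordering of the agents.
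- We show that both obstructions occur in **fully cooperative problems with independent transitions**.

Section 2 sets up the model. Section 3 states the results, and Section 4 applies them to farm layouts. The proofs are in the appendix.

## 2 Preliminaries: local learners on a network

### 2.1 Q-learning with independent transitions

We use the model of [2]. Each agent $i\in V=\{1,\dots,M\}$ controls its own finite Markov chain with kernel $P^i$. The chain is irreducible and aperiodic under every positive policy, and action sets may depend on the state. The common reward is a sum of components, and $\bar r^i$ is the sum of those that involve agent $i$.

Agent $i$ plays the Boltzmann policy $\phi(Q^i)(a\mid s)\propto e^{Q^i(s,a)/\tau}$. Put $v(Q^i,s)=\sum_a\phi(Q^i)(a\mid s)Q^i(s,a)$. The agent updates the visited entry by

$$Q^i_{k+1}(s^i_k,a^i_k)=Q^i_k(s^i_k,a^i_k)+\alpha^i_k\big[\bar r^i_k+\beta v(Q^i_k,s^i_{k+1})-Q^i_k(s^i_k,a^i_k)\big].\tag{1}$$

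Define

$$T^i(Q)(s,a)=\mathbb E\,\bar r^i(s,a,\cdot)+\beta\sum_{s'}P^i(s,a,s')\,v(Q^i,s'),\tag{2}$$

where the other agents are drawn from their stationary laws. Up to an additive constant in each table, the fixed points of $T$ are the smoothed equilibria of [2]. Let $\Lambda^i(Q^i)$ be the diagonal matrix of stationary state-action frequencies. The mean version of (1) is

$$Q^i_{k+1}=Q^i_k+\alpha^i_k\Lambda^i(Q^i_k)\big(T^i(Q_k)-Q^i_k\big).\tag{3}$$

### 2.2 Networks with stable feedback

Let $G$ be a loopless directed graph on $V$. Let $X=\prod_iX_i$ be a product of finite-dimensional normed spaces, with $\|x\|=\max_i\|x^i\|$. A *network on $G$* is a map $T:X\to X$ such that $T^i$ depends only on $x^i$ and on the $x^j$ with $j\to i$. The general learning recursion, with noise $\xi$, is

$$x^i_{k+1}=x^i_k+\alpha^i_k\big(T^i(x_k)-x^i_k+\xi^i_k\big).\tag{4}$$

The *response* $Z_S(x)$ of a coalition $S\subseteq V$ is the point $y$ with $y^j=T^j(y)$ for $j\in S$ and $y^j=x^j$ otherwise. For $i\in S$, the *closed loop* of $i$ is

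$$R_{i,S}(u;x)=T^i\big(Z_{S-i}(u,x^{-i})\big).$$

This is the update that $i$ sees when the rest of $S$ has settled and all other agents are frozen.

**Assumption 2.1** (Stable feedback, with constants $\kappa,L\ge1$). *Responses exist and are unique. The maps $T$ and $Z_S$ are $L$-Lipschitz. For all $S$ and $i\in S$, there is a norm on $X_i$ with $\|\cdot\|\le|\cdot|_{i,S}\le L\|\cdot\|$ in which every map $R_{i,S}(\cdot\,;x)$ is a $(1-1/\kappa)$-contraction.*

Taking $S=V$ gives a unique equilibrium $x^*$. In [2], Assumption 3.1 serves to make the closed loops along one ordering of the agents contract in the sup norm. We ask for contraction under all orderings, so that only the graph constrains the choice of scales. This strengthens our negative results. Our positive results use the contraction property for only $M$ pairs $(i,S)$, identified below.

### 2.3 Rankings and cycle rank

Singletons count as strongly connected, and *component* means strongly connected component of an induced subgraph.

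**Definition 1.** A ranking $\rho:V\to\{1,2,\dots\}$ is *proper* if every strongly connected set has a unique member of least rank. We write $d(S)$ for the least number of ranks in a proper ranking of $G[S]$, and $d=d(V)$.

The function $d(\cdot)$ is monotone and equals its maximum over components. Giving $i$ a new lowest rank shows that $d(S)\le d(S-i)+1$. For strongly connected $C$ we get
$$d(C)=1+\min_{i\in C}d(C-i).$$
Thus $d$ is the cycle rank of $G$ plus one, and it is the treedepth when $G$ is symmetric [10].

**Assumption 2.2** (Learning rates). *We have $\alpha^i_k=\alpha^{(\rho(i))}_k$. Each sequence $\alpha^{(\ell)}$ is nonincreasing in $(0,1/2]$, is not summable, and is square summable. Moreover $\alpha^{(\ell)}_k/\alpha^{(\ell+1)}_k\to0$.*

Lower ranks are therefore slower.

## 3 Convergence and cost of multi-scale iterates

### 3.1 Which agents can share a time scale

**Theorem 1.** *Let $\rho$ be a ranking of $G$, and let **A** 2.2 hold.*

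*(a) Suppose that $\rho$ is proper and that $T$ satisfies **A** 2.1. Then (4) converges to $x^*$ whenever the series $\sum_k\alpha^i_k\xi^i_k$ converge. If $T$ is given by (2) and the norms $|\cdot|_{i,S}$ are weighted sup norms, then the Q-learning iterates (1) converge almost surely to the equilibrium.*

*(b) Suppose that $\rho$ is not proper. For all $\beta\in(0,1)$ and $\tau>0$, there is a cooperative problem whose map (2) is a network on $G$ satisfying **A** 2.1 with sup norms, and for which (3) fails to converge from Lebesgue-almost every initial table. The same holds for (4) with $\xi=0$.*

Exactly $d$ time scales are therefore needed. Part (a) uses contraction only for the pairs $(i,C_i)$, where $C_i$ is the component of $i$ among the agents of rank at least $\rho(i)$.

### 3.2 The cost of finding the equilibrium

Theorem 1 leaves room for momentum, rotating time scales, communication or centralized methods to do better. We now show that none of them changes the exponent.

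A *query* evaluates the whole map $T$ exactly at one point. Consider networks on $G$ that satisfy **A** 2.1, with Euclidean spaces $X_i$ of any dimension. Let $N_G(\kappa,L,\epsilon)$ be the least number of queries with which a randomized algorithm can, on every such network, return $\hat x$ such that $\|\hat x-x^*\|\le\epsilon\|x^*\|$ with probability at least $1/2$.

**Theorem 2.** *Let $G$ be any directed graph.*

*(a) With $m=\lceil2\kappa\log(288M\kappa L^7)\rceil$,*
$$N_G(\kappa,L,\epsilon)\le M\,m^d\,\lceil\log_2(1/\epsilon)\rceil.$$
*This is attained by (4) with $\xi=0$ and a fixed schedule of learning rates in $\{0,1\}$.*

*(b) There are $c_G,p_G>0$ such that, for all large $\kappa$, all $L\ge\kappa^{p_G}$ and all $\epsilon\le1/4$,*
$$N_G(\kappa,L,\epsilon)\ge c_G\,\kappa^d\log(1/\epsilon).$$

For $L=\kappa^p$ with fixed $p\ge p_G$, the two bounds differ by a factor $O(\log^d\kappa)$. The schedule in (a) repeats `Sweep(V)` for an optimal proper ranking. The agents need only a common clock.

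**Algorithm 1** `Sweep(S)`

```
for each component C of S, upstream components first:
    let i be the member of C of least rank
    repeat m times:
        Sweep(C - i)
        x^i <- T^i(x)
```

The difficulty in (b) is that one instance must be slow as a whole, while all its closed loops contract at rate $1/\kappa$. We proceed in three steps.

1. We attach a polynomial $D_S$ to every coalition, using packings of strongly connected sets. The polynomial $D_V$ has a root within $O(\kappa^{-d})$ of the unit circle. Yet $|1-D_S/D_{S-i}|\le1-\Omega(1/\kappa)$ on the unit disc, for all $i\in S$.
2. We realize all the $D_S$ at once as principal block minors of a matrix supported on $G$.
3. We replace the variable by a shift operator. The equilibrium then spreads over order $\kappa^d$ positions, and each query reveals only a bounded number of them.

### 3.3 The same exponent in cooperative problems

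**Theorem 3.** *For every $G$ there is $p>0$ such that the following holds for all $\tau>0$ and all $\beta$ close to 1. There is a cooperative problem with at most $(1-\beta)^{-p}$ states per agent, whose map (2) is a network on $G$ with an equilibrium $Q^*\ne0$, such that:*

*(i) the linearization of $T$ at $Q^*$ satisfies **A** 2.1 with $\kappa\le p/(1-\beta)$ and $L\le(1-\beta)^{-p}$;*

*(ii) over all real learning rates $\alpha^i_k$ in (4), with $\xi=0$ and $Q_0=0$, the least number of steps needed to reach $\|Q_k-Q^*\|\le(1-\beta)^p\|Q^*\|$ is $(1-\beta)^{-d+o(1)}$ as $\beta\to1$.*

A single agent pays the effective horizon $1/(1-\beta)$ once. A team of independent learners may have to pay it to the power $d$.

## 4 Application to wind farm control

In [2], the production of a turbine depends on its own yaw and on the turbines whose wakes reach it. The wake graph is acyclic, but learning influences run both ways, because an upstream turbine is rewarded for downstream production. The relevant graph $G$ joins two turbines whenever they occur in a common reward component, and $d$ is its treedepth.

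**A row.** Suppose each wake reaches only the next turbine. Condition (A) of [2] asks for $M$ scales. Here $G$ is a path, and the recursion of Section 2.3 gives $d=\lceil\log_2(M+1)\rceil$. An optimal ranking gives turbine $j$ the rank $d-\nu_2(j)$, where $\nu_2(j)$ is the exponent of 2 in $j$. Fifteen turbines need four scales.

**A square array.** Take $M=n^2$ turbines, each waking its nearest neighbor in the next row and that neighbor's two adjacent turbines. A central turbine in the last row has $\Theta(M)$ ancestors, so condition (B) of [2] asks for $\Theta(M)$ scales. One row, or two adjacent columns, separates $G$. Making such separators slow recursively, as in nested dissection [8], gives $d=O(n)$. Conversely, $G$ contains a grid of side $n-1$, and treedepth exceeds treewidth [3]. Hence $d=\Theta(\sqrt M)$.

These savings require stable feedback for the dissection ranking. We do not verify that hypothesis for an aerodynamic model, and we leave out the exogenous wind process.

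## 5 Conclusion

On every graph, the cycle rank determines both the number of time scales that independent learners need and the exponent of the cost of any algorithm. Nested learning rates are optimal up to logarithmic factors.

Three questions remain open. The norms in Theorem 2(b) depend on the coalition, and a single norm per agent might permit faster algorithms. Theorem 1(b) concerns the mean dynamics, and we have not proved its analogue for the sampled iterates. Finally, the stability in Theorem 3 is local.

## A Appendix / supplemental material

The *inputs* of a set of agents are its in-neighbors outside the set. We write $e_S(x)=\|x-Z_S(x)\|$. If $Z_S(z)=z$, the Lipschitz property gives

$$e_S(x)\le2L\|x-z\|.\tag{5}$$

### A.1 Proof of Theorem 1(a)

We treat the recursion
$$x^i_{k+1}=x^i_k+\alpha^i_k\Lambda^i_k(T^i(x_k)-x^i_k)+\alpha^i_k\xi^i_k$$
in two cases. Either $\Lambda^i_k=I$ and we set $\omega=1$, or the norms are weighted sup norms and $\Lambda^i_k$ is diagonal with entries in $[\omega,1]$ for some $\omega>0$.

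Put $y^i_k=x^i_k+\sum_{j\ge k}\alpha^i_j\xi^i_j$. Then $y_k-x_k\to0$ and
$$y^i_{k+1}=y^i_k+\alpha^i_k\Lambda^i_k\big(T^i(y_k)-y^i_k+o(1)\big).$$
Let $B_k=1+\max_{j\le k}\|y_j\|$ and $V_\ell=\{i:\rho(i)\ge\ell\}$. We show by downward induction on $\ell$ that $e_{V_\ell}(y_k)=o(B_k)$. This is trivial when $V_\ell$ is empty.

Set $z_k=Z_{V_\ell}(y_k)$. It depends only on agents of rank below $\ell$, so $z_{k+1}-z_k=o(\alpha^{(\ell)}_kB_k)$. Take the components $C$ of $V_\ell$ in topological order, so that $y_k-z_k=o(B_k)$ is already known on the inputs of $C$. Let $C'=C\cap V_{\ell+1}$. The induction hypothesis and (5) give $e_{C'}(y_k)=o(B_k)$.

If $C'\ne C$, properness gives $C'=C-i$ for a single agent $i$. Then
$$T^i(y_k)=R_{i,C}(y^i_k;y_k)+o(B_k)=R_{i,C}(y^i_k;z_k)+o(B_k).$$
The map $R_{i,C}(\cdot\,;z_k)$ fixes $z^i_k$. In both cases, $u_k=|y^i_k-z^i_k|_{i,C}$ therefore satisfies
$$u_{k+1}\le\big(1-\omega\alpha^{(\ell)}_k/\kappa\big)u_k+o\big(\alpha^{(\ell)}_kB_k\big).$$
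Since $B_k$ is nondecreasing and $\sum_k\alpha^{(\ell)}_k=\infty$, we get $u_k=o(B_k)$.

Whether or not $C'=C$, we now have $y_k-z_k=o(B_k)$ on all inputs of $C'$. Together with $e_{C'}(y_k)=o(B_k)$, this gives the same bound on $C'$ and completes the induction. At $\ell=1$ we obtain $\|y_k-x^*\|=o(B_k)$. This forces $B_k$ to be bounded, and so $x_k\to x^*$.

For (1), we check the noise condition by the Poisson equation method [1]. The iterates satisfy
$$\|Q_k\|_\infty\le\max\big(\|Q_0\|_\infty,\max_i\|\bar r^i\|_\infty/(1-\beta)\big),$$
so the entries of $\Lambda^i(Q^i_k)$ are bounded below. Let $g^i(Q,s)$ be the conditional mean of $(Q^i_{k+1}-Q^i_k)/\alpha^i_k$, given $Q_k=Q$ and the global state $s_k=s$. Its stationary mean is $\bar g^i(Q)=\Lambda^i(Q^i)(T^i(Q)-Q^i)$.

The global kernel $P_Q$ is finite, irreducible and smooth in $Q$. Hence $g^i-\bar g^i=h^i-P_Qh^i$ for some $h^i$ that is smooth in $Q$. Thus $\xi^i_k$ is a bounded martingale difference plus $h^i(Q_k,s_k)-h^i(Q_k,s_{k+1})$. The weighted sum of the martingale differences converges almost surely by square summability. The remaining weighted sum converges by summation by parts, because
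$$\sum_k\big(|\alpha^i_{k+1}-\alpha^i_k|+\alpha^i_k\|Q_{k+1}-Q_k\|\big)<\infty.\qquad\square$$

### A.2 Cooperative problems that simulate a circuit

A *circuit on $G$* is a square matrix $J$ indexed by finitely many *units*. Each unit is owned by an agent and is either *inner* or an *output*. We say that $c$ reads $c'$ if $J_{cc'}\ne0$, and we require two properties:

- An output $o$ reads exactly one unit $c(o)$, with weight 1. That unit is inner and has the same owner.
- An inner unit of agent $i$ reads only inner units of $i$ and outputs of in-neighbors of $i$.

**Lemma 1.** *Let $J$ be a real circuit with $\sum_{c'\text{ inner}}|J_{cc'}|<\beta$ for every inner $c$. Let $b$ be a vector on the inner units, and let $\eta\in(0,1)$. There is a cooperative problem whose Q-tables split linearly into odd coordinates $(x_c,x_o,\tilde x_o)$ and even coordinates $\bar x$, on which (2) acts by*

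$$\begin{aligned}
x_c&\mapsto b_c+\sum_{c'\text{ inner}}J_{cc'}x_{c'}+\frac{2\tau}{\beta}\sum_oJ_{co}\tanh(x_o/\tau),\\
x_o&\mapsto\tfrac\beta2\,(x_{c(o)}-\tilde x_o),\\
\tilde x_o&\mapsto\beta(1-\eta)\tilde x_o+\beta\eta\,x_{c(o)},\\
\bar x&\mapsto\beta\bar P\Big(\bar x+\sum_ox_o\tanh(x_o/\tau)\,\mathbf 1_o\Big).
\end{aligned}\tag{6}$$

*Here $\bar P$ is a stochastic matrix that is block diagonal over the agents. With the other tables fixed, $T^i$ is a $\beta(2-\beta)$-contraction of $Q^i$ in the sup norm.*

*Proof.* Let $\sigma$ range over $\pm1$. Each agent has a hub state and two states $(c,\sigma)$ per inner unit. For each output it has a decision state $o$ and two waiting states $(o,\sigma)$. Decision states have the two actions $\sigma$, and all other states have one action. The transitions are as follows.

- The hub stays put with probability $\beta$, and otherwise moves to a uniformly random local state.
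- State $(c,\sigma)$ moves to $(c',\sigma\operatorname{sgn}J_{cc'})$ with probability $|J_{cc'}|/\beta$ for each inner $c'$, and otherwise to the hub.
- Action $\sigma$ at $o$ leads to $(c(o),\sigma)$ or to $(o,-\sigma)$, each with probability $1/2$.
- State $(o,\sigma)$ moves to $(c(o),\sigma)$ with probability $\eta$, and otherwise stays put.

This chain is irreducible and aperiodic under every positive policy. Forgetting signs gives a chain $\bar P$ that does not depend on the policy. So neither does the stationary probability $\mu_o$ of the decision state $o$.

Let $g_c$ equal $\sigma$ at $(c,\sigma)$, and let $f_o$ equal $\sigma$ when action $\sigma$ is taken at $o$. Both vanish elsewhere. The common reward is
$$r=\sum_cb_cg_c+\sum_{c,o}\frac{2\tau J_{co}}{\beta\mu_o}\,g_cf_o.$$

In stationarity, the signed flow from $o$ directly into $c(o)$ cancels the signed flow arriving through the waiting states. Therefore $\mathbb Eg_{c'}=\sum_c\mathbb Eg_c\,J_{cc'}/\beta$, with the sum over inner units. The row-sum condition forces $\mathbb Eg_c=0$ for all $c$, under every policy. In particular, the term $g_cf_o$ contributes nothing to the expected reward of the owner of $o$.

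Let the odd and even coordinates be the half-differences and half-sums of $Q$ over signs, counting the hub value as even. Then $\mathbb Ef_o=\mu_o\tanh(x_o/\tau)$ and $v(Q,o)=\bar x_o+x_o\tanh(x_o/\tau)$. Substituting in (2) gives (6).

Finally, $v(\cdot,o)$ is 2-Lipschitz in the sup norm. Decision states are entered only from the hub, with total probability at most $1-\beta$. So the Lipschitz constant of $T^i$ in $Q^i$ is at most $\beta(\beta+2(1-\beta))=\beta(2-\beta)$. $\square$

### A.3 Proof of Theorem 1(b)

**The instance.** Some strongly connected set contains two agents $u\ne v$ of least rank $\ell$. Inside it, choose simple paths from $u$ to $v$ and from $v$ to $u$.

For each occurrence of an agent in the interior of a path, give it a relay: an inner unit that reads the preceding output with weight 1, followed by an output. Give each of $u$ and $v$ two inner units $c,c'$ and an output reading $c'$, with
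$$x_c\mapsto\mathcal I,\qquad x_{c'}\mapsto\tfrac\beta2(\mathcal I-x_c).$$
Here $\mathcal I$ is the signal from the preceding output, multiplied by a gain $g$ in the case of $u$. Apply Lemma 1 with $b=0$ and $\eta=1/2$. Agents off the paths are decoupled, and we ignore them.

When $u$ or $v$ responds, its coordinate $x_{c'}$ and its output vanish, whatever its input. The other odd coordinates of a response are then determined successively along the paths, and the even coordinates solve a linear contraction. So responses are unique and Lipschitz, and $Q^*=0$.

Trace backwards a signal entering agent $i$. Before meeting $i$ again, it reaches a frozen agent or a responding endpoint, whose output is zero. Thus the signals entering $i$ in $Z_{S-i}$ do not depend on $Q^i$. By Lemma 1, every closed loop is a sup-norm contraction, and **A** 2.1 holds.

**An unstable direction.** Let $\mathcal A=\Lambda(0)(DT(0)-I)$, with $\Lambda=I$ in the case of (4). The matrix $\Lambda(0)$ is diagonal in the odd and even coordinates. Write $p$ for the coordinates of the agents of rank $\ell$, and $q$ for the others.

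The odd part of $DT(0)_{qq}$ is triangular with diagonal entries in $[0,\beta)$. Its even part is $\beta$ times a stochastic matrix. So $DT(0)_{qq}$ is a contraction in some weighted sup norm, which we use on $q$. Put
$$\mathcal A_0=\mathcal A_{pp}-\mathcal A_{pq}\mathcal A_{qq}^{-1}\mathcal A_{qp}.$$

A number $\nu>0$ is an eigenvalue of $\mathcal A_0$ if some $x\ne0$ solves the following system, where $\omega_j$ are the diagonal entries of $\Lambda(0)$:
$$(1+\nu/\omega_j)x_j=(DT(0)x)_j\ \text{ on }p,\qquad x_j=(DT(0)x)_j\ \text{ on }q.$$
In this system, $\tilde x_o$ is $x_{c(o)}$ times a number in $(0,1)$. Each relay therefore multiplies its input by a positive number. At $u$ and $v$ we have $x_c=\mathcal I/(1+\nu/\omega_c)$, so their multipliers are positive for $\nu>0$ and vanish at $\nu=0$.

The gain around the loop is thus $g\,h(\nu)$, where $h$ is continuous, $h(0)=0$, and $h>0$ on $(0,\infty)$. For every large $g$, the equation $g\,h(\nu)=1$ has a solution, and $\mathcal A_0$ has a positive eigenvalue.

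For each $k$, $\det(I+\operatorname{diag}(\alpha_k)\mathcal A)$ is a polynomial in $g$. At $g=0$ the matrix is block triangular, and its diagonal blocks are within $(1+\beta)/2$ of the identity in the sup norm. So none of these polynomials is identically zero. Fix a large $g$ that is a root of none of them. Every step of the recursion is then an analytic map whose Jacobian determinant is not identically zero. Preimages of null sets under such maps are null.

**Convergent orbits are exceptional.** Split $p=p^++p^-$, where $p^+$ belongs to the eigenvalues of $\mathcal A_0$ with positive real part. Choose $\theta>0$ and norms such that, for small $\alpha$,
$$\|(I+\alpha\mathcal A_0)p^+\|\ge(1+3\theta\alpha)\|p^+\|,\qquad\|(I+\alpha\mathcal A_0)p^-\|\le(1+\theta\alpha)\|p^-\|.$$

Fix a small $\varepsilon>0$. Take two orbits that stay in a sufficiently small closed ball around 0 from a sufficiently large time $k_1$ on. Write their difference as $\delta_k=(p_k,q_k)$, and set $\tilde q=q+\mathcal A_{qq}^{-1}\mathcal A_{qp}p$. Then
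$$\begin{aligned}p_{k+1}&=p_k+\alpha^{(\ell)}_k\big(\mathcal A_0p_k+\mathcal A_{pq}\tilde q_k+O(\varepsilon\|\delta_k\|)\big),\\
\tilde q_{k+1}&=\tilde q_k+\operatorname{diag}(\alpha_k)\big(\mathcal A_{qq}\tilde q_k+O(\varepsilon\|\delta_k\|)\big).\end{aligned}$$

Suppose $\delta_k$ lies in the cone defined by $\|p^-\|\le\|p^+\|$ and $\|\tilde q\|\le\sqrt\varepsilon\|p^+\|$. For small $\varepsilon$, the first line gives
$$\|p^+_{k+1}\|\ge(1+2\theta\alpha^{(\ell)}_k)\|p^+_k\|\ge\|p^-_{k+1}\|.$$
The second line, read coordinate by coordinate, gives $\|\tilde q_{k+1}\|\le\sqrt\varepsilon\|p^+_k\|$. So the cone is invariant, and a nonzero difference in it grows without bound. This is impossible inside the ball.

Consider the closed set of points at time $k_1$ whose orbits stay in the ball. It meets each line parallel to a fixed nonzero vector of the cone at most once, so it is null. Pulling back to time 0 and taking the union over $k_1$ shows that almost no orbit converges to 0. No other limit is possible, because the learning rates are not summable and 0 is the only equilibrium. $\square$

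### A.4 Proof of Theorem 2(a)

Let $\delta=1/(16\kappa L^3)$. We prove by induction on $|S|$ that `Sweep(S)` multiplies $e_S$ by at most $\delta$. Updates inside $S$ do not change $Z_S(x)$.

**One component.** Consider the loop for a component $C$ with slowest member $i$. Put
$$a=|x^i-Z_C(x)^i|_{i,C},\qquad b=e_{C-i}(x).$$
The inner sweep reduces $b$ to at most $\delta b$. After the update of $x^i$, the new values therefore satisfy
$$a'\le(1-1/\kappa)a+L^2\delta b,\qquad b'\le\delta b+L(a+a')\le2La+2L^3\delta b.$$
So each repetition multiplies $\Phi=\max(a,b/(8L))$ by at most $1-1/(2\kappa)$.

By (5) we have $\Phi\le Le_C$. We also have $e_C\le b+La\le9L\Phi$. Hence $m$ repetitions multiply $e_C$ by at most
$$9L^2e^{-m/(2\kappa)}\le\delta':=\delta/(2ML^2).$$

**Several components.** Let $C_1,C_2,\dots$ be the components of $S$ in the order treated. Put $z=Z_S(x)$ and $e=e_S(x)$, and let $x_j$ be the point obtained after treating $C_j$, with $x_0=x$. Assume that $\|x_l-z\|\le e$ for $l<j$. By (5), for all $l\le j$,
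$$e_{C_l}(x_j)=e_{C_l}(x_l)\le2L\delta'e.$$

Let $U_l=C_l\cup\dots\cup C_j$. Since $C_l$ has no input in $U_{l+1}$, we have $Z_{U_l}=Z_{U_{l+1}}\circ Z_{C_l}$. Telescoping gives
$$\|x_j-Z_{U_1}(x_j)\|\le2ML^2\delta'e=\delta e.$$
The point $Z_{U_1}(x_j)$ agrees with $z$ on $U_1$, and the other coordinates have not moved. So $\|x_j-z\|\le e$, and the error after the last component is at most $\delta e$.

Ranks increase strictly along the recursion, so `Sweep(V)` updates each agent at most $m^d$ times. Each sweep at least halves the error. Starting from 0 proves the bound. $\square$

### A.5 A polynomial for every coalition

For integers $\ell\ge0$, define
$$\psi_\ell(S)=\max\sum_j\big(d(C_j)-\ell\big).$$
The maximum is over families, possibly empty, of disjoint strongly connected subsets $C_j$ of $S$. The form of this quantity is borrowed from Greene–Kleitman duality [9]. It has four properties.

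- It is additive over the components of $S$.
- It equals $|S|$ at $\ell=0$, and it vanishes exactly when $\ell\ge d(S)$.
- It is convex in $\ell$, being a maximum of affine functions.
- For $i\in S$, we have $\psi_\ell(S)-\psi_\ell(S-i)\in\{0,1\}$. Indeed, a part $C\ni i$ can be replaced by a deepest component of $C-i$, or dropped if $C=\{i\}$, at a loss of at most 1.

For $\ell\ge1$, put $m_\ell=\psi_{\ell-1}-2\psi_\ell+\psi_{\ell+1}\ge0$. Define
$$D_S(w)=\Big(\frac\gamma\lambda\Big)^{|S|}\prod_{\ell\ge1}\Big(\frac{1+w+\lambda^\ell(1-w)}2\Big)^{m_\ell(S)}.\tag{7}$$
Then $D_\emptyset=1$, and $D_S$ is the product of the $D_C$ over the components $C$ of $S$. For nonempty $S$ we have $m_{d(S)}(S)\ge1$. When $\lambda\ge1$ and $|w|\le1$, each linear factor has modulus at least 1.

**Lemma 2.** *There is an absolute constant $\gamma\in(0,1)$ such that, for all large $\lambda$, all $i\in S$ and all $|w|\le1$,*
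$$\big|1-D_S(w)/D_{S-i}(w)\big|\le1-\gamma^2/\lambda.$$

*Proof.* Let $\epsilon_\ell=\psi_\ell(S)-\psi_\ell(S-i)$ for $\ell\ge0$, and $\epsilon_\ell=1$ for $\ell<0$. Put $s_\ell=\epsilon_{\ell-1}-\epsilon_\ell$. By continuity we may assume $w\ne\pm1$. The number $\zeta=(1-w)/(1+w)$ has nonnegative real part, and the $\ell$-th linear factor in (7) equals $(1+\lambda^\ell\zeta)/(1+\zeta)$. Hence $D_S/D_{S-i}=\gamma q$, where
$$q=\lambda^{-1}\prod_{\ell\in\mathbb Z}(1+\lambda^\ell\zeta)^{s_\ell-s_{\ell+1}}.$$
It suffices to prove, for an absolute constant $c\in(0,1)$, that
$$\operatorname{Re}q\ge c\,(|q|^2+1/\lambda).\tag{8}$$
Indeed, the choice $\gamma=c$ then gives $|1-\gamma q|^2\le1-2\gamma^2/\lambda$.

Choose $k\in\mathbb Z$ so that $u=1/(\lambda^k\zeta)$ and $v=\lambda^{k-1}\zeta$ both have modulus at most 1. Note that $uv=1/\lambda$, and put $\varrho=|u|+|v|$. Extracting $\lambda^\ell\zeta$ from each factor with $\ell\ge k$ gives
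$$q=q_0\big(1+O(\varrho/\lambda)\big),\qquad q_0=\lambda^{\epsilon_k-1}u^{-s_k}(1+u)^{s_k-s_{k+1}}(1+v)^{s_{k-1}-s_k}.$$
The implied constant is absolute, because the remaining factors approach 1 geometrically and have exponents in $[-2,2]$.

By conjugation, assume $\theta=\arg v=-\arg u\in[0,\pi/2]$. Let $A=-\arg(1+u)$ and $B=\arg(1+v)$. Then
$$1\le|1+v|\le2,\qquad\tfrac12|v|\sin\theta\le B\le\min(\theta/2,|v|),$$
and the same holds for $u$ and $A$. There are three cases.

*Case $s_k=0$.* Here $q_0$ is $(1+u)^{-a}(1+v)^{-b}$ or $\lambda^{-1}(1+u)^a(1+v)^b$, with $a,b\in\{0,1\}$. Thus $|\arg q_0|\le\pi/4$, and $1/\lambda\le|q_0|\le1$ for $\lambda\ge4$. This gives (8).

*Case $s_k=1$.* Here $q_0=v(1+u)^a(1+v)^{-b}$ with $a,b\in\{1,2\}$, so $\arg q_0=\theta-aA-bB$. One of $A,B$ is at most $\lambda^{-1/2}$ and the other is at most $\theta/2$. Hence $\arg q_0\ge-2\lambda^{-1/2}$. On the other side,
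$$\pi/2-\arg q_0\ge\cos\theta+\tfrac\varrho2\sin\theta\ge\varrho/2.$$
For large $\lambda$ it follows that $\operatorname{Re}q_0\ge|q_0|\varrho/\pi$, and so $\operatorname{Re}q\ge|q_0|\varrho/4$. Now $|v|/4\le|q_0|\le4|v|$ and $|v|\varrho=|v|^2+1/\lambda$. This gives (8).

*Case $s_k=-1$.* Here $q_0=u(1+v)^a(1+u)^{-b}$ with $a,b\in\{1,2\}$. Conjugating and exchanging $u$ and $v$ reduces this to the previous case. $\square$

### A.6 Realizing the polynomials on the graph

In this subsection $\lambda$ is an indeterminate, and we work over the Euclidean ring $\mathcal R=\mathbb R(\lambda)[w]$. Set $N=2M$. For $z=(z_j)_{j\in V}$, let $[z]$ be the diagonal matrix with entry $z_j$ on the units of agent $j$.

**Lemma 3.** *There is a circuit $J$ on $G$ with entries in $\mathcal R$, and with a distinguished inner unit $y_j$ for each agent $j$, such that:*

*(i) If $z$ equals 1 on $S-i$ and 0 outside $S$, and $C$ is the component of $i$ in $S$, then*
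$$\det(I-[z]J)=D_{S-i}+z_i^{N|C|}(D_S-D_{S-i}).$$

*(ii) If $j$ is the smallest element of a component $C$ of $V$, then $(I-J)^{-1}_{y_jy_j}=1/D_C$.*

*(iii) The only simple cycles among inner units are one for each agent $j$, of length $N$. One weight on this cycle is $1-D_{\{j\}}$ and the others are 1.*

*Proof.* We first build an $M\times M$ polynomial matrix $A(t)$ in variables $t=(t_j)_{j\in V}$.

*Step 1: vertices of the cube.* Let $A_S$ be the diagonal matrix with entry $D_C$ at the smallest element of each component $C$ of $S$, and entry 1 elsewhere.

*Step 2: edges of the cube.* Let $C$ be the component of $i$ in $S$. The matrices $A_{S-i}$ and $A_S$ differ only in the block indexed by $C$. On this block, put
$$B(t_i)=A_{S-i}|_C+t_iY.$$
Here $Y$ has ones on the superdiagonal, the entry $(-1)^{|C|-1}(D_C-D_{C-i})$ in the lower left corner, and zeros elsewhere. Then
$$\det B(t_i)=D_{C-i}+t_i^{|C|}(D_C-D_{C-i}).$$

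Deleting the last row and the first column of $B(1)$ leaves a triangular matrix with unit diagonal. So $B(1)$ has Smith form $\operatorname{diag}(1,\dots,1,D_C)$, and $EB(1)E'=A_S|_C$ for some $E,E'$ invertible over $\mathcal R$. Comparing determinants gives $\det E\det E'=1$. Conjugating by a diagonal matrix of units, we may assume that both determinants are 1.

Over a Euclidean ring, such matrices are products of elementary matrices. Multiply the off-diagonal entry of each elementary factor by $t_i$. This gives matrices $E(t_i)$ and $E'(t_i)$ of determinant 1, which equal $I$ at $t_i=0$. When $|C|=1$, both are simply 1.

Let $A_{i,S}(t_i)$ equal $E(t_i)B(t_i)E'(t_i)$ on the block $C$, and $A_S$ elsewhere. Make all choices depend only on $(i,C)$. Then $A_{i,S}(0)=A_{S-i}$, $A_{i,S}(1)=A_S$, and
$$\det A_{i,S}(t_i)=D_{S-i}+t_i^{|C|}(D_S-D_{S-i}).$$

*Step 3: interpolation.* Let $\chi_S=\prod_{j\in S}t_j\prod_{j\notin S}(1-t_j)$, and define
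$$A(t)=\sum_S\chi_SA_S+\sum_S\sum_{i\in S}\frac{\chi_S}{t_i}\big(A_{i,S}(t_i)-t_iA_S-(1-t_i)A_{S-i}\big).$$
An *edge line* is a line on which one variable is free and all the others are fixed at 0 or 1. Each bracket vanishes at $t_i\in\{0,1\}$. So on the edge line with $t_i$ free and ones exactly on $S-i$, we have $A(t)=A_{i,S}(t_i)$.

Every monomial of $A$ has at most one exponent above 1. A polynomial of this kind that vanishes on all edge lines is zero. To see this, note that for $k\ge2$ its coefficient of $t_i^k$ is multi-affine and vanishes on a cube, hence is zero. The polynomial itself is then multi-affine and vanishes on the cube.

We claim that *every monomial of $(A-I)_{jj'}$ has a strongly connected support that contains $j$ and $j'$.* The monomials with support exactly $U$ sum to
$$\sum_{U'\subseteq U}(-1)^{|U\setminus U'|}(A-I)_{jj'}(t\mathbf 1_{U'}),\tag{9}$$
where $t\mathbf 1_{U'}$ sets the variables outside $U'$ to zero. It suffices to evaluate (9) on edge lines.

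On an edge line, $(A-I)_{jj'}(t)$ vanishes unless $j$ and $j'$ lie in one component of the support of $t$. In that case it depends only on that component and on the restriction of $t$ to it. If $j$ or $j'$ is outside $U$, every term of (9) therefore vanishes. Otherwise, if $U$ is not strongly connected, pick $l\in U$ outside the component of $j$ in $U$. Adding or removing $l$ from $U'$ does not change the entry, so the terms cancel in pairs. This proves the claim.

*Step 4: the circuit.* Start with the units $y_j$. Consider a monomial $c\prod_lt_l^{k_l}$ of $(I-A)_{jj'}$, with support $U$. By the claim, there is a walk in $U$ from $j'$ to $j$ that visits all of $U$. It can be taken as a concatenation of at most $M$ simple paths, so that it visits each agent at most $M$ times.

Replace each visit by at least two consecutive units, so that agent $l$ receives $Nk_l$ units in total. The last unit of this chain is $y_j$, and all the others are new. The first unit reads $y_{j'}$, and each later unit reads its predecessor. The last link has weight $c$, and all other links have weight 1. The last unit of each visit, except the final visit, is an output.

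Doing this for all monomials gives a circuit on $G$. The new units form an acyclic block. Eliminating them from $I-[z]J$ leaves the Schur complement $A(z_1^N,\dots,z_M^N)$. This proves (i) and (ii). A chain contains no output only if its support is a singleton $\{j\}$. The only such monomial is $(1-D_{\{j\}})t_j$, which proves (iii). $\square$

### A.7 Proof of Theorem 2(b)

From now on, implied constants depend only on $G$. Give $\lambda$ a large real value. The size of $J(w)$ is a constant, its degree in $w$ is at most a constant $\Delta\ge1$, and its coefficients have modulus at most $\lambda^{O(1)}$.

**Stability.** Let $|w|\le1$, and let $J_S$ be the restriction of $J$ to the units of $S$. By Lemma 3(i),
$$|\det(I-J_S(w))|=|D_S(w)|\ge(\gamma/\lambda)^M.$$
By Cramer's rule, the responses and the closed loops $R_{i,S}(w)$ of the matrix $J(w)$ are holomorphic near the closed disc, with norms at most $\lambda^{O(1)}$ on it. Schur's formula gives
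$$\det\big(I-z_iR_{i,S}(w)\big)=1-z_i^{N|C|}\big(1-D_S(w)/D_{S-i}(w)\big).$$
By Lemma 2, the spectral radius of $R_{i,S}(w)$ is at most $1-2/\kappa$, where $\kappa=2NM\lambda/\gamma^2$. Every large $\kappa$ is of this form. Cauchy's formula on the circle of radius $1-1/\kappa$, with Cramer's rule for the resolvent, yields
$$\|R_{i,S}(w)^n\|\le\lambda^{O(1)}(1-1/\kappa)^n\quad\text{for all }n\ge0.\tag{10}$$

Let $W$ be the forward shift on $\mathbb R^H$, whose coordinates we call *positions* $0,\dots,H-1$. For a matrix function $F$ holomorphic near the disc, $F(W)$ is a truncated convolution. By Parseval's identity, $\|F(W)\|\le\sup_{|w|\le1}\|F(w)\|$. Substituting $W$ also respects products and inverses.

Thus (10) holds with $W$ in place of $w$. Every map $x\mapsto J(W)x+b$ then satisfies **A** 2.1 with $L=\lambda^{O(1)}$, uniformly in $H$, for the norms
$$|y|_{i,S}=\sup_{n\ge0}\,(1-1/\kappa)^{-n}\|R_{i,S}(W)^ny\|.$$

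**The equilibrium has a long tail.** Let $C$ be a component of $V$ with $d(C)=d$, and let $i_0$ be its smallest element. Let $b$ be the indicator of unit $y_{i_0}$ at position 0. By Lemma 3(ii), the equilibrium $x^*$ carries on this unit the first $H$ Taylor coefficients of $1/D_C(w)=\sum_na_nw^n$.

By (7), $1/D_C$ is a positive multiple of a product of geometric series. Since $m_d(C)\ge1$, one of them has ratio
$$\vartheta=\frac{\lambda^d-1}{\lambda^d+1}\ge e^{-3/\lambda^d}.$$
Consequently
$$a_{n+1}\ge\vartheta a_n,\qquad a_0\ge\lambda^{-O(1)},\qquad\sum_{n\ge n_0}a_n^2\ge\vartheta^{2n_0}\|a\|_2^2.\tag{11}$$

Since $\|x^*\|\le\lambda^{O(1)}$, we may scale down all the other units by a fixed power of $\lambda$ so that $\|x^*\|\le\frac32\|a\|_2$. This keeps $L=\lambda^{O(1)}$. Given a budget of $k$ queries, choose $H$ so large that
$$\Big(\sum_{k\Delta\le n<H}a_n^2\Big)^{1/2}\ge0.9\,\vartheta^{k\Delta}\|a\|_2.$$

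**Hiding the coordinates.** We use a random rotation, in the tradition of [15] and of the block Krylov reduction of [5]. Take $n'$ copies of each space and put
$$T_0(x)=(J(W)\otimes I_{n'})x+b\otimes\mathbf e_1,\qquad T(x)=OT_0(O^\top x).$$
Here $O$ is block diagonal, with an independent Haar-distributed orthogonal block $O_i$ for each agent. The map $T$ is a network on $G$ that satisfies **A** 2.1 with the same constants. Its equilibrium is $O(x^*\otimes\mathbf e_1)$.

Fix the random seed of the algorithm, and treat its output as query number $k+1$. We reveal each $O_i$ gradually, on a growing subspace $K_i$. At each query we do two things:

1. We reveal the preimage of the part of the query that is orthogonal to $O_iK_i$. Its direction is uniform in $K_i^\perp$, so it can be generated by projecting a fresh standard Gaussian vector onto $K_i^\perp$.
2. We apply $T_0$, and reveal the image of the resulting new direction.

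Draw all these Gaussian vectors in advance, and view them as matrices with $n'$ columns. Let $\mathcal E\subseteq\mathbb R^{n'}$ be the span of their rows. It is a uniformly random subspace whose dimension is bounded independently of $n'$. For large $n'$, we have $\operatorname{dist}(\mathbf e_1,\mathcal E)\ge0.9$ with probability at least $0.9$.

Let $\mathcal K_j$ be the space of arrays whose rows lie in $\mathcal E+\mathbb R\mathbf e_1$ at positions below $j\Delta$, and in $\mathcal E$ at all other positions. It is a direct sum over the agents and contains the Gaussian vectors. Moreover $T_0(\mathcal K_j)\subseteq\mathcal K_{j+1}$. By induction, the revealed subspaces lie in $\mathcal K_j$ after $j$ answers.

Hence $O^\top\hat x\in\mathcal K_k$. With probability at least $0.9$, the error on unit $y_{i_0}$ alone is at least
$$0.81\,\vartheta^{k\Delta}\|a\|_2>\tfrac12e^{-3k\Delta/\lambda^d}\|x^*\|.$$
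By Fubini's theorem, the same holds for some fixed $O$, with probability at least $0.9$ over the seed. For $\epsilon\le1/4$, a successful algorithm therefore needs
$$k\ge\frac{\lambda^d}{3\Delta}\log\frac1{2\epsilon}\ge c_G\,\kappa^d\log\frac1\epsilon.\qquad\square$$

### A.8 Proof of Theorem 3

Define $\lambda$ by $1-\beta=\gamma/(2N\lambda)$, and take $H=\lceil\lambda^d\rceil$. Let $J$ be the circuit of Lemma 3. Let $\bar J$ be its restriction to the inner units, with each entry replaced by the sum of the absolute values of its coefficients in $w$.

The coefficients of $1-D_{\{j\}}$ are positive and sum to $1-\gamma/\lambda$. By Lemma 3(iii), the spectral radius of $\bar J$ is
$$(1-\gamma/\lambda)^{1/N}\le\beta-(1-\beta).$$
The vector $h=(\beta I-\bar J)^{-1}\mathbf 1$ therefore has entries between 1 and $\lambda^{O(1)}$, and satisfies $\bar Jh<\beta h$. Divide each inner unit $c$, and each output reading it, by $h_c$. The rescaled circuit $J(W)$ satisfies the hypothesis of Lemma 1. Apply that lemma with bias $\varepsilon b$, where $b$ is as in A.7 and $\eta,\varepsilon>0$ will be small. The number of local states is $O(\lambda^d)$.

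**Stability.** The map (6) is smooth in $(\eta,\varepsilon)$, including at $(0,0)$. Consider its Jacobian at $Q=0$ for these limiting parameters. It acts by $J(W)$ on $(x_c,2x_o/\beta)$, with an additional input from $\tilde x$. It acts by $\beta I$ on $\tilde x$ and by $\beta\bar P$ on $\bar x$.

Its closed loops are thus block triangular. The diagonal blocks are the rescaled $R_{i,S}(W)$, the matrix $\beta I$, and a block of $\beta\bar P$. The dimension is $\lambda^{O(1)}$, so Euclidean and sup norms agree up to a factor $\lambda^{O(1)}$. By (10), this Jacobian satisfies **A** 2.1 with $\kappa=O(\lambda)$ and $L=\lambda^{O(1)}$.

For small $(\eta,\varepsilon)$, the implicit function theorem gives an equilibrium $Q^*$ near 0. By continuity, the Jacobian at $Q^*$ satisfies **A** 2.1 with $\kappa$ and $L$ doubled. This proves (i).

**Lower bound.** As $(\eta,\varepsilon)\to0$, the vector $Q^*/\varepsilon$ tends to the equilibrium of the linear system. That equilibrium has norm at most $\lambda^{O(1)}$. By (11), its coordinate on unit $y_{i_0}$ at position $H-1$ is at least $\lambda^{-O(1)}$. For a suitable $p$ and small parameters, this odd coordinate of $Q^*$ exceeds $(1-\beta)^p\|Q^*\|$.

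By (6), after $k$ steps from 0 all odd coordinates at positions $k\Delta$ and beyond are still zero, whatever the learning rates. So reaching the required accuracy takes at least $(H-1)/\Delta=\Omega((1-\beta)^{-d})$ steps.

**Upper bound.** `Sweep(V)` is a finite composition of smooth maps that fix $Q^*$. Its derivative at $Q^*$ is the sweep of the linearization, which has norm at most $1/16$ by A.4. It is therefore a $1/2$-contraction on a ball around $Q^*$ whose radius is uniform over small $(\eta,\varepsilon)$. For small $\varepsilon$, this ball contains 0. Repeating the sweep reaches the required accuracy in $O(\lambda^d\log^{d+1}\lambda)$ steps. This proves (ii). $\square$
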